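\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs,bm,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nc}{n_{\mathrm c}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Efficient Optimal Control\\ for Open Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Li, Li, Li, Wang and Wang gave a hybrid quantum-classical algorithm that finds stationary points of an optimal control problem governed by a Lindblad equation. It works with $\nc$ piecewise linear controls on $[0,T]$, operators of norm at most one and a penalty weight of at least $2/T$, and its analysis treats the Lipschitz constants of the objective as fixed. We give a short proof of their main theorem in the same setting and the same oracle model. For $T\ge1$ and an initial optimality gap of at most $\Delta_f$, where $\Delta_f\ge\epsilon$, we reach an $\epsilon$-second-order stationary point with $\tO(\nc\norm{\mathcal L}_{\mathrm{be},1}T\Delta_f/\epsilon^{45/16})$ queries. This implies both of their bounds, which scale as $\epsilon^{-23/8}$ for first-order points and $\epsilon^{-5}$ for second-order points.

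The proof has three elementary parts. The evolution is simulated by one geometrically convergent series. The gradient is estimated so that the law of the error is essentially independent of the control. The optimizer is an undamped momentum iteration that restarts when it moves too fast, and its descent estimate is a single telescoping sum.
\end{abstract}

\section{Introduction}
Steering a quantum system that interacts with its environment is a basic task in the design of quantum devices. When the environment is Markovian, the state of an $n$-qubit system with $m\ge1$ jump operators obeys
\begin{equation}\label{eq:lindblad}
 \frac{d\rho}{dt}=\mathcal L(t)(\rho):=-i[H(t),\rho]+\sum_{j=1}^m\Bigl(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Bigr),
 \qquad H(t)=H_0+\sum_{\beta=1}^{\nc}u_\beta(t)\mu_\beta .
\end{equation}
Given an initial state and an observable $\mathscr O$, one seeks real controls $u_\beta$ that maximize
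\begin{equation}\label{eq:objective}
 f(\bm u)=J(\bm u)-\alpha\sum_{\beta=1}^{\nc}\int_0^T u_\beta(t)^2\,dt,
 \qquad J(\bm u)=\tr\bigl(\mathscr O\rho(T)\bigr).
\end{equation}
The problem is nonconvex, so the goal is an approximate stationary point. With sparse access to the operators, He, Li, Li, Li, Wang and Wang \cite[Theorem 1.1]{He} reach first- and second-order stationary points with, respectively,
\begin{equation}\label{eq:old}
 Q_1=\tO\Bigl(\frac{\nc\norm{\mathcal L}_{\mathrm{be},1}T}{\epsilon^{23/8}}\Delta_f\Bigr)
 \qquad\text{and}\qquad
 Q_2=\tO\Bigl(\frac{\nc\norm{\mathcal L}_{\mathrm{be},1}T^{7/4}}{\epsilon^{5}}\Delta_f\Bigr)
\end{equation}
queries, and $\tO(mnQ_i+nT^{3/2}\Delta_f/\epsilon^{9/4})$ additional gates. Their simulator nests Dyson series inside a Duhamel series. Their optimizer is the perturbed accelerated gradient descent of \cite{JNJ}, whose case analysis they extend to noisy gradients.

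\paragraph*{Main contributions}
We prove the following theorem without using any lemma of \cite{He} or \cite{JNJ}. The only algorithms we import are the standard primitives listed in Section~\ref{sec:tools}.

\begin{theorem}[main theorem]\label{thm:main}
Assume $\norm{H_0},\norm{\mathscr O},\norm{\mu_\beta},\norm{L_j}\le1$ and $\alpha\ge2/T$, with $T\ge1$ and $0<\epsilon\le1$. Take the controls to be piecewise linear on $N=O(T^{3/2}/\epsilon^{1/2})$ equal intervals, and view $f$ as a function of their nodal values. Regard the Lipschitz constants $\ell$ of $\nabla f$ and $\varrho$ of $\nabla^2f$ as constants, and let $\Delta_f\ge\max\{\epsilon,\sup f-f(\bm0)\}$. In the query model of Section~\ref{sec:model}, there is a quantum algorithm that, with probability at least $2/3$, outputs $\bm u$ satisfying
\begin{equation}\label{eq:sosp}
 \norm{\nabla f(\bm u)}<\epsilon
 \qquad\text{and}\qquad
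 \nabla^2f(\bm u)\preceq\sqrt{\varrho\epsilon}\,I .
\end{equation}
It uses $Q=\tO\bigl(\nc\norm{\mathcal L}_{\mathrm{be},1}T\Delta_f/\epsilon^{45/16}\bigr)$ queries and $\tO((m+n)Q)$ additional 1- and 2-qubit gates.
\end{theorem}

Since $45/16<23/8<5$ and $m+n\le2mn$, this gives both query bounds in \eqref{eq:old} and both gate bounds. The discretization, the query model and the treatment of $\ell,\varrho$ as constants are those of the proof in \cite[Section 6]{He}. In both papers, stationarity refers to the discretized objective. The conditions $T\ge1$, $\epsilon\le1$ and $\Delta_f\ge\epsilon$ fix the asymptotic range. The $\mathrm C^2$ hypothesis on the controls in \cite{He} serves to choose $N$, and we do not need it. Theorem~\ref{thm:explicit} displays the dependence on $\ell$ and $\varrho$.

\paragraph*{Techniques}
\begin{itemize}
\item In Section~\ref{sec:sim} we expand a dilation of the evolution, treating drift and jumps as a single operator. On a short interval the $k$th term has normalization $2^{-k}$. We can therefore discard unordered tuples of times, and no sorting or nested expansion is needed.
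\item In Section~\ref{sec:grad} we bound every $k$th partial derivative of $J$ by $(2T/N)^k$, with no factorial. We then run Jordan's algorithm with random phase offsets. Its errors can be regarded as drawn before the optimization starts, so they cancel when two trajectories are compared.
\item In Section~\ref{sec:opt} we run momentum without friction and restart as soon as the speed exceeds a threshold. A run that exceeds the threshold has improved the objective. A run that does not has a small average gradient, and is unlikely to have started near a saddle. There is no negative curvature exploitation step and no splitting of the Hessian into subspaces.
\end{itemize}

\paragraph*{Related work}
We know of no proof of \eqref{eq:old} other than that of \cite{He}. Li and Wang \cite{LWcontrol} treated closed systems, and we borrow their use of $\alpha\ge2/T$ to bound the iterates.

Our simulator combines known ingredients: the first-order Kraus step and the amplification of isometries from Cleve and Wang \cite{CW}, the change of time from Berry et al.\ \cite{BCSWW}, and the rejection of unordered times from Low and Wiebe \cite{LowWiebe}. The dilation is a discrete form of that of Hudson and Parthasarathy \cite{HP}. Query-optimal Lindblad simulators are now available \cite{CGWZ,Kitchen,WY}, and \cite{CGWZ} stores the jumps in a shift register as we do. They save logarithmic factors by more elaborate constructions, which are not needed here.

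The gradient estimator is Jordan's \cite{Jordan}, with the central differences and moment argument of Gily\'en, Arunachalam and Wiebe \cite{GAW}. Random offsets were used by van Apeldoorn et al.\ \cite{ACGN} to make it unbiased.

For exact gradients, Li and Lin \cite{LiLin} showed that restarts and averaging can replace negative curvature exploitation. The closest predecessor of our optimizer is that of Marumo and Takeda \cite{MT}, who find first-order points with exact gradients and function values. The undamped iteration, the trapezoid inequality and the averaging bound come from their work. We use a different restart rule and add gradient errors and a random initial velocity. The comparison of two trajectories near a saddle is an idea of \cite{JGNKJ,JNJ}.

\paragraph*{Open questions}
We do not know the optimal dependence on $\epsilon$. It would also be interesting to obtain the same gate count when the cost of reading the stored control is included.

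\section{Preliminaries}
\subsection{Notations}\label{sec:model}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\tO$ hides polylogarithmic factors in all parameters. Put
\[
 h=T/N,\qquad d=\nc(N+1),\qquad \sigma=2h\sqrt d,
 \qquad\text{so that}\qquad \sigma\sqrt d=2hd\le4\nc T .
\]
A control is identified with its vector $\bm u\in\mathbb R^d$ of nodal values. A linear function with end values $y,z$ on an interval of length $h$ has squared integral $h(y^2+yz+z^2)/3$. Hence
\begin{equation}\label{eq:mass}
 \frac h6\norm{\bm u}^2\le\sum_\beta\int_0^Tu_\beta(t)^2\,dt\le h\norm{\bm u}^2 .
\end{equation}

A unitary \emph{block-encodes} a possibly rectangular matrix $X$ with \emph{normalization} $c$ if it acts as $X/c$ when designated ancillas are prepared in $\ket0$ and projected onto $\ket0$. Sparse access gives block-encodings of the input matrices with $O(1)$ calls \cite[Lemma 48]{GSLW}. Let the normalizations be $a\ge1$ for $H_0$ and the $\mu_\beta$, $\alpha_j$ for $L_j$, and, as in \cite{He}, $O(1)$ for $\mathscr O$. Then $H(t)$ has normalization $\alpha_0(t)=a(1+\sum_\beta|u_\beta(t)|)$, and
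\[
 \norm{\mathcal L(t)}_{\mathrm{be}}=\alpha_0(t)+\frac12\sum_{j=1}^m\alpha_j^2,
 \qquad
 \Lambda:=\norm{\mathcal L}_{\mathrm{be},1}
 =\max_{\norm{\bm u}_\infty\le1}\int_0^T\norm{\mathcal L(t)}_{\mathrm{be}}\,dt .
\]
In \cite{He} the control at which this integral is evaluated is left implicit, and the gradient routine ranges over a unit cube. We use the unit cube around the starting point $\bm0$, and we will prove that every simulated control has integral $O(\Lambda)$. Note that $\Lambda\ge a\nc T$.

We count the oracles of \cite[Theorem 3.1]{He}. A \emph{query} is one call, possibly controlled or inverted, to one of the following:
\begin{itemize}
\item the block-encoding of $H(t)$ or its normalization, with $t$ and the nodal values in quantum registers;
\item the block-encoding of $L_j$, with $j$ in a quantum register;
\item $\norm{\mathcal L(t)}_{\mathrm{be}}$, or the inverse of $t\mapsto\int_0^t\norm{\mathcal L(t')}_{\mathrm{be}}\,dt'$, for a classically known control.
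\end{itemize}
Block-encoding $\mathscr O$ and preparing a purification of $\rho(0)$ also count as queries. Each query makes $O(1)$ calls to each sparse-access procedure, in particular to $\mathcal P_{H_0}$ and $\mathcal P_{\mu_\beta}$. As in \cite{He}, the \emph{additional} gates are those outside the queries. They do not include reading the stored control, for which \cite{LWcontrol} uses QRAM. We treat arithmetic as exact, since logarithmically many bits make the rounding errors of the circuits negligible.

\subsection{Algorithmic tools}\label{sec:tools}
\begin{enumerate}
\item[(T1)] \emph{Sums and products} \cite[Lemmas 52 and 53]{GSLW}. From block-encodings with normalizations $c_i$, one controlled use of each gives a block-encoding of the product with normalization $\prod_i c_i$, and of the sum with normalization $\sum_i c_i$. A rotation of one ancilla increases a normalization to any larger value.
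\item[(T2)] \emph{Oblivious amplitude amplification} \cite{CW}. If $U$ block-encodes $X$ with normalization $1$, then three uses of $U$ or $U^\dagger$ and two reflections block-encode $3X-4XX^\dagger X$. When $2X$ is an isometry, this equals $2X$.
\item[(T3)] \emph{Hamiltonian simulation} \cite[Corollary 62]{GSLW}. Given a block-encoding of a Hermitian $X$ with normalization $c$ and error $p/(2|t|)$, one can block-encode $e^{itX}$ with normalization $1$ and error $p$. This takes $O(c|t|+\log(1/p))$ uses, and a number of gates per use that is linear in the number of ancillas.
\item[(T4)] \emph{Phase estimation} \cite[Theorem 11]{BHMT}. Applying the inverse Fourier transform to $q^{-1/2}\sum_{y=0}^{q-1}e^{iy\phi}\ket y$ and measuring gives an angle within $2\pi/q$ of $\phi$, modulo $2\pi$, with probability at least $8/\pi^2$.
\end{enumerate}
If the encoded block is within $\eta$ of an isometry, then the circuit implements that isometry with error $O(\sqrt\eta)$, without any projection.

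\section{Simulating the controlled Lindblad evolution}\label{sec:sim}
\begin{theorem}\label{thm:sim}
Let $\norm{\bm u}\le4\sqrt d$ and $0<p<1/2$. There is a circuit that, controlled on a register holding any $\bm u'$ with $\norm{\bm u'-\bm u}_\infty\le1$, prepares a purification of a state within trace distance $p$ of the state $\rho(T)$ for the control $\bm u'$. It uses $\tO(\Lambda)$ queries, and $\tO((m+n)\Lambda)$ additional gates and ancillas.
\end{theorem}

Conjugating the block-encoding of $\mathscr O$ by this circuit block-encodes the diagonal operator $\sum_{\bm u'}J(\bm u')\ket{\bm u'}\bra{\bm u'}$, with normalization $O(1)$ and error $O(p)$. The rest of the section proves the theorem.

\paragraph*{The change of time}
Let $\lambda(t)\ge1$ be the value of $\norm{\mathcal L(t)}_{\mathrm{be}}$ for the control with nodal values $|u_i|+1$. It is piecewise linear, and it dominates $\norm{\mathcal L(t)}_{\mathrm{be}}$ for every admissible $\bm u'$. Also
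\[
 \int_0^T\lambda(t)\,dt\le\Lambda+ah\sum_i|u_i|\le\Lambda+4ahd\le9\Lambda .
\]
Use $\int_0^t\lambda$ as the new time, which replaces $H$ by $H/\lambda$ and $L_j$ by $L_j/\sqrt\lambda$. After this replacement, set
\[
 G=-iH-\frac12\sum_jL_j^\dagger L_j,\qquad \bm L=\sum_j\ket j\otimes L_j ,
\]
so that the generator is $\rho\mapsto G\rho+\rho G^\dagger+\sum_jL_j\rho L_j^\dagger$. Preparing a state proportional to $\sum_j\alpha_j\ket j$ and querying $L_j$ block-encodes $\bm L$ with normalization $\sqrt2$. By (T1), $G$ has normalization $1$. Both encodings are controlled on the time and take $O(1)$ queries and $\tO(m+n)$ gates. The original $H$ and $\lambda\ge1$ have slopes bounded by $\mathrm{poly}(d,\Lambda)$, so $G$ and $\bm L$ are $D$-Lipschitz in time for some $1\le D\le\mathrm{poly}(d,\Lambda)$.

Cut the new time interval into $O(\Lambda)$ segments of length $\tau\le1/16$. We simulate each segment with fresh ancillas.

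\paragraph*{The dilation}
Divide a segment into $q\ge D$ steps of length $\delta=\tau/q$, where $q$ is a power of two. A subscript $s\in\{1,\dots,q\}$ denotes evaluation at the start of step $s$. Introduce a \emph{record} space whose orthonormal basis consists of words in the letters $(s,j)$, and let $S_{s,j}$ append the letter $(s,j)$ to a word. With $\varnothing$ the empty word, define
\[
 A_s=\delta G_s\otimes I+\sqrt\delta\sum_jL_{j,s}\otimes S_{s,j},
 \qquad
 W=(I+A_q)\cdots(I+A_1)(I\otimes\ket\varnothing).
\]
Before step $s$, the record contains only earlier times. On such words $I,S_{s,1},\dots,S_{s,m}$ are isometries with orthogonal ranges. After tracing out the record, step $s$ therefore acts as
\[
 \rho\mapsto(I+\delta G_s)\rho(I+\delta G_s)^\dagger+\delta\sum_jL_{j,s}\rho L_{j,s}^\dagger .
\]
This differs from the exact step by $O(D\delta^2)$ in the induced trace norm. So $W$ reproduces the evolution over the segment with error $O(D/q)$. Taking traces gives $\norm{W^\dagger W-I}=O(D/q)$, and hence $W$ is within $O(D/q)$ of an isometry $\widehat W$.

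\paragraph*{The series}
Multiplying out gives $W=\sum_{k\ge0}W_k$, where
\[
 W_k=\sum_{s_1<\dots<s_k}A_{s_k}\cdots A_{s_1}(I\otimes\ket\varnothing).
\]
Consider the following operator, which consumes a clock register holding $s$:
\[
 E=\sqrt q\sum_s\bra s\otimes A_s
 =\tau\cdot\frac1{\sqrt q}\sum_s\bra s\otimes G_s\otimes I
 +\sqrt\tau\sum_{s,j}\bra s\otimes L_{j,s}\otimes S_{s,j}.
\]
For the first term, apply $G_s$ controlled on the clock and project the clock onto the uniform superposition. For the second, apply $\bm L_s$ controlled on the clock and move the pair $(s,j)$ into the record. If the record is stored in cells padded with blanks and its last cell is blank, this move is a cyclic shift that leaves the clock and label registers blank. By (T1), $E$ has normalization $\tau+\sqrt{2\tau}\le1/2$.

Now prepare $k$ clocks in uniform superposition, project onto $s_1<\dots<s_k$ using comparators, and apply $E$ to each clock in turn. The factors $q^{-k/2}$ and $q^{k/2}$ cancel. This block-encodes $W_k$ with normalization $2^{-k}$, using $k$ record cells. In particular $\norm{W_k}\le2^{-k}$.

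\paragraph*{Complexity analysis}
By (T1) we can block-encode $X=\frac12\sum_{k\le k_0}W_k$ with normalization $1$, using $O(k_0^2)$ queries and $k_0$ cells of $O(\log(qm))$ qubits. We have $\norm{X-\widehat W/2}=O(\eta)$, where $\eta=2^{-k_0}+D/q$. So (T2) implements $\widehat W$ with error $O(\sqrt\eta)$. The errors of the segments add up to $O(\Lambda\sqrt\eta)$, which is at most $p$ for suitable $k_0,\log q=O(\log(d\Lambda/p))$. Each segment costs $\tO(1)$ queries and $\tO(m+n)$ gates and ancillas. \qed

\section{Quantum gradient estimation}\label{sec:grad}
\begin{lemma}\label{lem:deriv}
The function $J$ is the sum of its Taylor series about any point, and $|\partial_{i_1}\cdots\partial_{i_k}J|\le(2h)^k$ for all indices $i_1,\dots,i_k$.
\end{lemma}
\begin{proof}
Let $\Phi(t,s)$ be the propagator for the control $\bm u$. Adding $\bm x$ to the control adds $\mathcal K(t)=-i\sum_\beta x_\beta(t)[\mu_\beta,\cdot\,]$ to the generator. The Dyson expansion gives $J(\bm u+\bm x)=\sum_kP_k(\bm x)$, where
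\[
 P_k(\bm x)=\int_{0\le t_1\le\dots\le t_k\le T}
 \tr\bigl[\mathscr O\,\Phi(T,t_k)\mathcal K(t_k)\cdots\Phi(t_2,t_1)\mathcal K(t_1)\Phi(t_1,0)\rho(0)\bigr]\,d\bm t
\]
is homogeneous of degree $k$. On Hermitian matrices, $\Phi$ does not increase the trace norm, and $-i[\mu_\beta,\cdot\,]$ at most doubles it. Let $B_i\ge0$ be the hat function of coordinate $i$, so $\int B_i\le h$. The derivative $\partial_{i_1}\cdots\partial_{i_k}P_k$ is a sum over the $k!$ assignments of the indices to the times. The corresponding $k!$ simplices tile $[0,T]^k$, so this sum has absolute value at most $\prod_{l=1}^k2\int B_{i_l}\le(2h)^k$.
\end{proof}

Since $\sum_i|x_i|\le\sqrt d\norm{\bm x}$, the $k$th derivative of $J$ has operator norm at most $\sigma^k$. By \eqref{eq:mass}, the values
\begin{equation}\label{eq:lip}
 \ell=\sigma^2+2\alpha h,\qquad \varrho=\sigma^3
\end{equation}
are always valid Lipschitz constants for $\nabla f$ and $\nabla^2f$.

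\begin{theorem}\label{thm:grad}
Let $0<\zeta\le\min\{1,\sigma\}$ and $0<p<1/2$. There are a random vector $\bm Z$ with $\norm{\bm Z}\le\zeta$, whose law does not depend on $\bm u$, and a quantum algorithm with the following property. On any input $\bm u$ with $\norm{\bm u}\le4\sqrt d$, the output is within total variation distance $p$ of $\nabla J(\bm u)+\bm Z$. The algorithm uses $Q_{\mathrm g}=\tO((\nc T+\sqrt d)\Lambda/\zeta)$ queries and $\tO((m+n)Q_{\mathrm g}+d)$ additional gates.
\end{theorem}
\begin{proof}
Let $q$ be the least power of two with $q\ge6\pi\sigma/\zeta$, and put
\[
 b=\min\Bigl\{1,\frac1{3\sigma}\Bigr\},\qquad
 M=\frac q{2hb}=O\Bigl(\frac{\nc T+\sqrt d}{\zeta}\Bigr),\qquad
 \phi_i=\frac{\partial_iJ(\bm u)}{2h}\in[-1,1].
\]
Let $\bm y$ be uniform on $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^d$ and $\bm x=b\bm y/q$. In the notation of Lemma~\ref{lem:deriv}, $MP_1(\bm x)=\sum_iy_i\phi_i$.

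\emph{Preparing a linear phase.}
The coordinates of $\bm x$ are independent, symmetric and bounded by $b$. All their mixed moments are thus nonnegative, and at most those of independent centered Gaussians of variance $b^2$. Expanding $P_l^2$ and using Lemma~\ref{lem:deriv} gives
\[
 \mathbb E\,P_l(\bm x)^2
 \le\frac{(2h)^{2l}}{l!^2}\,\mathbb E\Bigl(\sum_ix_i\Bigr)^{2l}
 \le\frac{(2h)^{2l}}{l!^2}(2l-1)!!\,(db^2)^l
 \le(2\sigma^2b^2)^l\le4^{-l}.
\]
Lagrange interpolation at the points $j/k$, $|j|\le k$, shows that $\sum_jc_j\psi(j/k)=\psi'(0)$ for all polynomials $\psi$ of degree at most $2k$, where
\[
 c_0=0,\qquad c_j=(-1)^{j-1}\frac kj\binom{2k}{k+j}\Big/\binom{2k}{k},\qquad\text{so}\quad\sum_j|c_j|\le2k^2 .
\]
Hence $R(\bm x)=\sum_jc_jJ(\bm u+j\bm x/k)$ satisfies
\[
 \bigl(\mathbb E\,|R-P_1|^2\bigr)^{1/2}\le2k^2\sum_{l>2k}2^{-l}=2k^24^{-k}.
\]
It follows that $q^{-d/2}\sum_{\bm y}e^{iMR(\bm x)}\ket{\bm y}$ is within $2Mk^24^{-k}$ of the product state
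\begin{equation}\label{eq:product}
 \bigotimes_{i=1}^d\ q^{-1/2}\sum_{y_i}e^{iy_i\phi_i}\ket{y_i}.
\end{equation}
For each $j$, compute $\bm u'=\bm u+j\bm x/k$, apply the phase $e^{iMc_jJ(\bm u')}$ by Theorem~\ref{thm:sim} and (T3), and uncompute $\bm u'$. With $k=O(\log(M/p'))$, this prepares \eqref{eq:product} to any error $p'$, using $\tO(M\Lambda)$ queries and $\tO((m+n)M\Lambda+d)$ gates.

\emph{Reading the phases.}
Suppose first that the copies of \eqref{eq:product} are exact, and consider one coordinate $i$. Draw $\omega$ uniformly from $[0,2\pi)$, multiply by $e^{iy_i\omega}$, apply (T4), and subtract $\omega$ from the result. The error of this estimate of $\phi_i$ is the error made by (T4) on the phase $\phi_i+\omega$. That phase is uniform on the circle, so the law of the error modulo $2\pi$ does not depend on $\phi_i$.

Repeat this $O(\log(d/p))$ times. Keep the first estimate that lies within $4\pi/q$, on the circle, of more than half of the estimates, or the first estimate if there is no such one. This rule sees only differences of estimates. So the error $\varepsilon_i$ of the kept estimate again has a law independent of $\phi_i$.

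By Hoeffding's inequality, with probability at least $1-p/(2d)$ more than half of the estimates lie within $2\pi/q$ of $\phi_i$. In that case $|\varepsilon_i|\le6\pi/q\le1$. Whenever this last bound holds, the representative of the kept estimate in $(-\pi,\pi]$ is $\phi_i+\varepsilon_i$. We output $2h$ times this representative.

All coordinates are processed on the same copies, with independent offsets, and the $\varepsilon_i$ are independent because \eqref{eq:product} is a product state. Let $\bm Z$ have the law of $2h(\varepsilon_1,\dots,\varepsilon_d)$ conditioned on $\max_i|\varepsilon_i|\le6\pi/q$. Then $\norm{\bm Z}\le6\pi\sigma/q\le\zeta$. The conditioning costs at most $p/2$ in total variation. The inexact copies cost at most another $p/2$ for a suitable $p'=\Theta(p/\log(d/p))$.
\end{proof}

\section{The optimization algorithm}\label{sec:opt}
This section is classical, and we state it for minimization.

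\begin{theorem}\label{thm:opt}
Let $F\colon\mathbb R^d\to\mathbb R$ have an $\ell$-Lipschitz gradient and a $\varrho$-Lipschitz Hessian. Let $0<\epsilon\le\ell^2/\varrho$ and $\Delta\ge F(\bm0)-\inf F$. There is a tolerance $\zeta\le\epsilon$, with $1/\zeta=\tO(1/\epsilon)$, for which the following holds. Suppose that the $i$th gradient call has error $\bm e_i$, where the sequence $(\bm e_i)$ is fixed in advance and $\norm{\bm e_i}\le\zeta$. Then Algorithm~\ref{alg:opt}, applied after rescaling, stops within
\[
 \mathcal N=\tO\Bigl(\ell^{1/2}\varrho^{1/4}\epsilon^{-7/4}\bigl(\Delta+\sqrt{\epsilon^3/\varrho}\,\bigr)\Bigr)
\]
calls. Each call is made within distance $\sqrt{\epsilon/\varrho}$ of the set $\{F\le F(\bm0)\}$. The output $\bar{\bm x}$ satisfies $\norm{\nabla F(\bar{\bm x})}<\epsilon$, and with probability at least $5/6$ also $\nabla^2F(\bar{\bm x})\succeq-\sqrt{\varrho\epsilon}\,I$.
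\end{theorem}

Replace $F(\bm x)$ by $\varrho^2\ell^{-3}F(\ell\bm x/\varrho)$, $\epsilon$ by $\varrho\epsilon/\ell^2$, and $\Delta$ by $\varrho^2\Delta/\ell^3$. The statement is invariant under this rescaling, so we may assume $\ell=\varrho=1$ and $\epsilon\le1$. For a logarithmic factor $\chi\ge2$, chosen at the end, set
\[
 K=\lceil\chi\epsilon^{-1/4}\rceil,\qquad r=K^{-2},\qquad w=K^{-3},\qquad \zeta=K^{-4}/8 .
\]
Write $\bm g_j$ for the gradient estimate obtained at $\bm x_j$.

\begin{algorithm}[ht]
\caption{Undamped momentum with a speed limit}\label{alg:opt}
\begin{algorithmic}[1]
\State $\bm x_0\gets\bm0$
\State Start a \emph{run}: draw $\bm v_0$ uniformly from the ball of radius $w/8$ about $\bm0$
\For{$k=1,\dots,K$}
 \State $\bm v_k\gets\bm v_{k-1}-\bm g_{k-1}/2$ and $\bm x_k\gets\bm x_{k-1}+\bm v_k$
 \State \textbf{if} $\norm{\bm v_k}>w$ \textbf{then} set $\bm x_0\gets\bm x_k$ and go to line 2
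\EndFor
\State \Return $\bar{\bm x}=\frac1K\sum_{j=0}^{K-1}\bm x_j$
\end{algorithmic}
\end{algorithm}

Call a run \emph{fast} if it ends in a restart, and \emph{slow} otherwise. As long as the speed limit is respected, any two points of a run are within $Kw=r$ of each other.

\begin{lemma}\label{lem:fast}
A fast run decreases $F$ by at least $w^2/6$.
\end{lemma}
\begin{proof}
Suppose the run restarts at step $k$, and let $V=\norm{\bm v_k}$. Then $\norm{\bm v_j}\le w<V$ for $j<k$. The trapezoid rule for the earlier steps and Taylor's theorem for the last step give
\begin{align*}
 F(\bm x_j)-F(\bm x_{j-1})&\le\tfrac12\ip{\nabla F(\bm x_{j-1})+\nabla F(\bm x_j)}{\bm v_j}+\tfrac1{12}w^3\qquad(1\le j<k),\\
 F(\bm x_k)-F(\bm x_{k-1})&\le\ip{\nabla F(\bm x_{k-1})}{\bm v_k}+\tfrac12V^2 .
\end{align*}
Replacing each $\nabla F(\bm x_j)$ by $\bm g_j=2(\bm v_j-\bm v_{j+1})$ costs at most $K\zeta V\le V^2/8$ in total. The inner product in the first line becomes $\ip{\bm v_{j-1}}{\bm v_j}-\ip{\bm v_j}{\bm v_{j+1}}$, which telescopes. The one in the second line becomes $2\ip{\bm v_{k-1}}{\bm v_k}-2V^2$. Summing, and using $\norm{\bm v_0}\le V/8$ and $Kw\le1$, we get
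\begin{align*}
 F(\bm x_k)-F(\bm x_0)
 &\le\ip{\bm v_0}{\bm v_1}+\ip{\bm v_{k-1}}{\bm v_k}-\tfrac32V^2+\tfrac18V^2+\tfrac1{12}Kw^3\\
 &\le\bigl(\tfrac18+1-\tfrac32+\tfrac18+\tfrac1{12}\bigr)V^2=-\tfrac16V^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:slow}
A slow run returns a point with $\norm{\nabla F(\bar{\bm x})}<\epsilon$.
\end{lemma}
\begin{proof}
Expand each $\nabla F(\bm x_j)$ about $\bar{\bm x}$. The linear terms average to zero, and each remainder has norm at most $r^2/2$. Since $\sum_{j<K}\bm g_j=2(\bm v_0-\bm v_K)$,
\[
 \norm{\nabla F(\bar{\bm x})}\le\frac2K\norm{\bm v_0-\bm v_K}+\zeta+\frac{r^2}2<3K^{-4}<\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:saddle}
If $\mathcal H=\nabla^2F(\bm x_0)$ has least eigenvalue $-\gamma\le-\sqrt\epsilon/2$, then the run from $\bm x_0$ is slow with probability at most $16Kd\,2^{-\chi/4}$.
\end{lemma}
\begin{proof}
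Let $\bm\xi$ be a unit eigenvector for $-\gamma$. Consider two slow runs from $\bm x_0$ whose initial velocities differ by $s\bm\xi$, with $s>0$. They see the same errors. Their difference $\bm z_j$ therefore satisfies $\bm z_0=\bm0$, $\bm z_1=s\bm\xi$ and
\[
 \bm z_{j+1}=(2I-\mathcal H/2)\bm z_j-\bm z_{j-1}+\bm p_j,
 \qquad\norm{\bm p_j}\le\tfrac r2\norm{\bm z_j},
\]
because both runs stay within $r$ of $\bm x_0$. The solution is
\[
 \bm z_k=sC_k\bm\xi+\sum_{j=1}^{k-1}C_{k-j}\bm p_j,\qquad C_k=U_{k-1}(I-\mathcal H/4),
\]
where $U_{k-1}$ is the Chebyshev polynomial of the second kind. Define $\theta>0$ by $\cosh\theta=1+\gamma/4$. The spectrum of $I-\mathcal H/4$ lies in $[3/4,\cosh\theta]$, where $|U_{k-1}|$ is largest at the right endpoint. Thus $C_k\bm\xi=\nu_k\bm\xi$ and $\norm{C_k}=\nu_k$, with
\[
 \nu_k=U_{k-1}(\cosh\theta)=\sum_{l=0}^{k-1}e^{(k-1-2l)\theta}.
\]
This formula gives $\nu_j\le je^{j\theta}$ and $e^{j\theta}\nu_{k-j}\le\nu_k$, so $\nu_{k-j}\nu_j\le j\nu_k$.

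We claim that $\norm{\bm z_k-s\nu_k\bm\xi}\le s\nu_k/2$ for $k\le K$. Indeed, if this holds for all $j<k$, then
\[
 \norm{\bm z_k-s\nu_k\bm\xi}\le\sum_{j=1}^{k-1}\nu_{k-j}\cdot\frac r2\cdot\frac32s\nu_j
 \le\frac38rK^2s\nu_k=\frac38s\nu_k .
\]
Consequently $s\nu_K/2\le\norm{\bm z_K}\le2r$.

So the initial velocities of slow runs meet each line parallel to $\bm\xi$ in a set of diameter at most $4r/\nu_K$. A ball of radius $w/8$ contains the double cone over its equatorial section, so its volume is at least $w/(4d)$ times the volume of that section. The run is therefore slow with probability at most $(4r/\nu_K)(4d/w)=16Kd/\nu_K$. Finally, $e^\theta\ge1+\sqrt{\gamma/2}\ge1+\epsilon^{1/4}/2\ge2^{\epsilon^{1/4}/2}$, and so $\nu_K\ge e^{(K-1)\theta}\ge e^{K\theta/2}\ge2^{\chi/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:fast}, every run starts in $\{F\le F(\bm0)\}$, and there are at most $1+6K^6\Delta$ runs. Each makes at most $K$ calls, all within $r\le\sqrt\epsilon/4$ of its starting point. Lemma~\ref{lem:slow} bounds the gradient at the output. Choose $\chi=O(\log(d(2+\Delta)/\epsilon))$ so that
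\[
 (1+6K^6\Delta)\cdot16Kd\,2^{-\chi/4}\le1/6 .
\]
Apply Lemma~\ref{lem:saddle} to each run, conditionally on the earlier ones, and take a union bound. With probability at least $5/6$, the last run starts at a point where $\nabla^2F\succeq-\frac12\sqrt\epsilon\,I$. The output is within $r$ of that point, so $\nabla^2F(\bar{\bm x})\succeq-\sqrt\epsilon\,I$.
\end{proof}

The tolerance $\zeta$ is larger than the tolerance $\epsilon^{9/8}$ that \cite{He} describes as optimal for its method. There is no conflict with the stochastic lower bound \cite{ACDFSW} invoked there, which does not fix a Lipschitz constant for the Hessian.

\section{Proof of the main theorem}
The complete algorithm runs Algorithm~\ref{alg:opt} on $F=-f$. It estimates $\nabla J$ by Theorem~\ref{thm:grad} and computes the gradient of the penalty classically. We first state its cost with the Lipschitz constants displayed.

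\begin{theorem}[main theorem, explicit form]\label{thm:explicit}
Keep the hypotheses of Theorem~\ref{thm:main}, but let $\ell$ and $\varrho$ be any Lipschitz constants for $\nabla f$ and $\nabla^2f$ with $\epsilon\le\varrho\le\sigma^3$ and $\varrho\epsilon\le\ell^2$. With probability at least $2/3$, the algorithm outputs a point satisfying \eqref{eq:sosp}. It uses
\begin{equation}\label{eq:explicit}
 Q=\tO\Bigl(\frac{(\nc T+\sqrt d)\,\norm{\mathcal L}_{\mathrm{be},1}\,\ell^{1/2}\varrho^{1/4}}{\epsilon^{11/4}}\,\Delta_f\Bigr)
\end{equation}
queries and $\tO((m+n)Q)$ additional gates.
\end{theorem}
\begin{proof}
Take $\zeta$ and $\mathcal N$ from Theorem~\ref{thm:opt} with $\Delta=\Delta_f$. We have $\zeta\le\epsilon\le\min\{1,\sigma^3\}\le\sigma$, so Theorem~\ref{thm:grad} applies. Use it with $p=1/(6\mathcal N)$.

Consider the ideal process in which the $i$th call returns exactly $\nabla J+\bm Z_i$, for independent copies $\bm Z_i$ of $\bm Z$. These can be drawn in advance, so Theorem~\ref{thm:opt} shows that the ideal process reaches \eqref{eq:sosp} with probability at least $5/6$.

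If $f(\bm u)\ge f(\bm0)\ge-1$, then $\sum_\beta\int u_\beta^2\le2/\alpha\le T$, and \eqref{eq:mass} gives $\norm{\bm u}^2\le6N\le6d$. Every call of the ideal process is within $\sqrt{\epsilon/\varrho}\le1$ of such a point, and so is made at a point of norm at most $4\sqrt d$. Let the real algorithm abort if it would exceed this norm or make more than $\mathcal N$ calls. By Theorem~\ref{thm:grad}, the real and ideal processes are within total variation distance $\mathcal Np=1/6$. The real algorithm therefore succeeds with probability at least $2/3$.

Since $\sqrt{\epsilon^3/\varrho}\le\epsilon\le\Delta_f$, the total number of queries $\mathcal NQ_{\mathrm g}$ is bounded by \eqref{eq:explicit}. The $\tO(d)$ extra gates per call are absorbed in the gate count, because $d=O(\nc T^{3/2}/\epsilon^{1/2})=O(\nc T\Lambda/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $N$ gives $\sigma^2\ge4T^2/N=\Omega(\sqrt{T\epsilon})$, so $\sigma=\Omega(\epsilon^{1/4})$. Replace $\varrho$ by $\min\{\varrho,\sigma^3\}$, which is valid by \eqref{eq:lip}. Keeping the same grid, replace $\epsilon$ by a sufficiently small constant multiple of itself. Both changes only strengthen \eqref{eq:sosp}, and after them the hypotheses of Theorem~\ref{thm:explicit} hold. In \eqref{eq:explicit} we now have $\ell,\varrho=O(1)$ and
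\[
 \varrho^{1/4}\sqrt d\le\sigma^{3/4}\cdot\frac{4\nc T}{\sigma}=O\bigl(\nc T\epsilon^{-1/16}\bigr).
\]
The exponent of $1/\epsilon$ is thus at most $11/4+1/16=45/16$.
\end{proof}

\end{document}
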